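# The least variation of a finite frame

Claude

*Autonomous unpublished manuscript*

***Abstract*— The error of first order Sigma-Delta (ΣΔ) quantization is estimated by the variation of the underlying frame. We determine how small this variation can be. For a normalized tight frame for $\mathbb R^d$ or $\mathbb C^d$, $d\ge2$, taken in any cyclic order, the angles between successive lines add up to at least $d\pi/2$. This sharp inequality extends Fenchel's theorem on closed curves to all complex projective spaces. It implies that the frame variation is at least $\sqrt2(d-1)$, with equality only for a repeated orthonormal basis. We also show that every dual of a normalized zero sum frame of $N$ vectors for $\mathbb R^d$ has cyclic variation at least $\frac{2(d+1)}N\cot\frac{\pi}{2(d+1)}$. When $d+1$ divides $N$, this value is attained by an explicit frame, which is not tight if $d\ge3$. Both proofs compare the discriminant of a periodic string with a Chebyshev polynomial.**

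***Index Terms*— Finite frames, frame variation, dual frames, Sigma-Delta quantization.**

## I. Introduction

A redundant frame expansion can be quantized accurately with a coarse alphabet, because the error made on one coefficient can be offset on the next. This works best when successive frame vectors are close together. A tight frame, however, must give equal weight to every direction. This paper measures the conflict between these two requirements.

### A. Frame variation and quantization

Let $F=\{e_n\}_{n=1}^N$ be a normalized tight frame for $\mathbb R^d$, and let $p$ be a permutation of $\{1,\dots,N\}$. Benedetto, Powell, and Yılmaz [1] introduced the *frame variation*

$$\sigma(F,p)=\sum_{n=1}^{N-1}\|e_{p(n)}-e_{p(n+1)}\|.$$

They proved that the first order ΣΔ scheme with step size $\delta$, when it is not overloaded, satisfies

$$\|x-\widetilde x\|\le\frac{\delta d}{2N}\big(\sigma(F,p)+2\big).\tag{1}$$

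They also showed that harmonic frames have variation $O(d)$, uniformly in $N$. This leads to two questions. Which tight frame has the least variation? How much is gained by giving up tightness and reconstructing with an arbitrary dual frame?

### B. Earlier work

Wang [2] related the choice of $p$ for a given frame to the traveling salesman problem and obtained upper bounds on the variation. See [3] for a recent application of such bounds. The closest work to ours is that of Bodmann and Paulsen [4], who introduced frame paths and used their geometry to bound the maximal ΣΔ error from above and below. The variation of alternative duals was studied in [5], and the Sobolev duals of [6] minimize a quadratic version of it for a fixed frame. To our knowledge, the minimum over all frames has not been determined in either setting.

The case of $\mathbb C^2$ in our main inequality is the classical fact behind Fenchel's theorem [7]: a closed curve on the unit 2-sphere whose convex hull contains the origin has length at least $2\pi$.

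Several of our tools are also classical. Krein [8] minimized individual eigenvalues of a string of given mass; see [9] for recent work on graphs. Our truncation of a characteristic polynomial was suggested by his work on the least mass of a string with given frequencies [10]. Critical values were used as coordinates for polynomials by Davis [11], and for periodic spectra by Marchenko and Ostrovskii [12]. Replacing projections by operators $0\le G\le I$ is familiar from Hartree–Fock theory [13].

### C. Overview of the paper and main results

Section II collects the facts that we need about frames, strings, and polynomials.

Section III contains the main theorem. If $m\ge2$ is an integer and $e_1,\dots,e_N$ are unit vectors whose frame operator has norm at most $N/m$, then

$$\sum_{n=1}^N\arccos|\langle e_n,e_{n+1}\rangle|\ge\frac{m\pi}2,\qquad e_{N+1}=e_1.$$

For a normalized tight frame one takes $m=d$. The theorem allows weights, and it identifies all cases of equality when $m\ge3$.

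In Section IV we deduce that $\sigma(F,p)\ge\sqrt2(d-1)$ for normalized tight frames, and that $\sigma(F,p)\ge\sqrt{2d(d+1)}$ if the frame also has zero sum. The extremal frames are repeated orthonormal bases and repeated regular simplices. We also obtain sharp lower bounds for the length of a tight frame path and for the expected number of sign changes of a Gaussian sequence.

Section V treats arbitrary duals. We find the exact minimum for zero sum frames when $d+1$ divides $N$. For the same $N$, we find the minimum over all normalized frames up to a factor $1+O(1/d)$.

Section VI compares the resulting ΣΔ estimates. Our lower bounds concern the variation, and hence the constants in estimates such as (1). They are not lower bounds for the quantization error itself.

## II. Background

### A. Frames and angles

Inner products are linear in the first variable. The frame operator of $\{e_n\}_{n=1}^N$ is $S=\sum e_ne_n^*$. A frame in dimension $d$ is *normalized* if all $\|e_n\|=1$, and it is then *tight* if $S=\frac NdI$. It has *zero sum* if $\sum e_n=0$. A *dual* is a sequence $\{f_n\}_{n=1}^N$ with $\sum f_ne_n^*=I$.

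For unit vectors put $\theta(e,e')=\arccos|\langle e,e'\rangle|\in[0,\pi/2]$. This is the Fubini–Study metric on the set of lines.

### B. Periodic strings

Fix $N\ge2$ and $\epsilon\in\{0,1\}$. Let $w_n,\ell_n>0$, $n\in\mathbb Z$, be $N$-periodic, with $\ell_n\le\pi/2$ if $\epsilon=1$. Choose nodes $t_n$ with $t_{n+1}-t_n=\ell_n$, and put $L=\sum_{n=1}^N\ell_n$.

We identify a sequence $(y_n)$ with the continuous function that satisfies $y(t_n)=y_n$ and solves $y''+\epsilon y=0$ between the nodes. Define

$$(Hy)_n=\frac{y'(t_n-)-y'(t_n+)}{w_n}.\tag{2}$$

For real $\phi$, let $\mathcal H_\phi$ be the space of sequences with $y_{n+N}=e^{i\phi}y_n$, with inner product $\sum_{n=1}^Nw_ny_n\overline{z_n}$. The operator $H$ is self-adjoint on $\mathcal H_\phi$, and integration by parts gives

$$\langle Hy,y\rangle=\int_0^L\big(|y'|^2-\epsilon|y|^2\big)\,dt.\tag{3}$$

The contribution of $[t_n,t_{n+1}]$ to (3) is $|y_{n+1}-y_n|^2/\ell_n$ if $\epsilon=0$. If $\epsilon=1$, it is

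$$\frac{\cos\ell_n\,(|y_n|^2+|y_{n+1}|^2)-2\operatorname{Re}(y_n\overline{y_{n+1}})}{\sin\ell_n}.\tag{4}$$

If $Hy=\lambda y$, then the column $(y,y')^T$ is multiplied at the node $t_n$ by

$$E_n(\lambda)=\begin{pmatrix}1&0\\-\lambda w_n&1\end{pmatrix}.$$

Between nodes it is multiplied by a shear ($\epsilon=0$) or a rotation ($\epsilon=1$) that does not depend on $\lambda$. Let $M_n(\lambda)$ be the resulting transfer matrix from $t_n+$ to $t_{n+N}+$. The *discriminant* $\Delta(\lambda)=\operatorname{tr}M_n(\lambda)$ does not depend on $n$. The product rule gives

$$\Delta'(\lambda)=-\sum_{n=1}^Nw_n\,M_n(\lambda)_{12}.\tag{5}$$

After conjugation by $\sqrt{w_n}$, the operator $H$ is a periodic Jacobi matrix with negative off-diagonal entries. The following is therefore standard [14, Ch. 7].

**Theorem II.1.** *The discriminant is a real polynomial of degree $N$ that is positive near $-\infty$. It has $N-1$ real critical points $c_1<\dots<c_{N-1}$, and $(-1)^j\Delta(c_j)\ge2$. The eigenvalues of $H$ on $\mathcal H_\phi$, with multiplicity, are the zeros of $\Delta-2\cos\phi$.*

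In particular, these eigenvalues weakly interlace with the $c_j$ and have multiplicity at most two.

**Lemma II.2.** *Suppose that $\Delta'(c)=0$ and $|\Delta(c)|>2$. Then $Hy=cy$ has linearly independent real solutions $y^\pm$ with $y^\pm_{n+N}=\mu^{\pm1}y_n^\pm$, where $|\mu|>1$, and*

$$\sum_{n=1}^Nw_ny_n^+y_n^-=0.$$

*Proof:* The solutions exist because $\det M_n(c)=1$ and $|\operatorname{tr}M_n(c)|>2$. Let $\Xi(t)$ be the matrix with columns $(y^\pm,(y^\pm)')^T$. Its determinant is constant. Since $M_n(c)=\Xi\operatorname{diag}(\mu,\mu^{-1})\Xi^{-1}$ at $t_n+$, we have

$$M_n(c)_{12}=(\mu^{-1}-\mu)\,y_n^+y_n^-/\det\Xi.$$

Now apply (5). ∎

### C. Polynomials with prescribed critical values

For $m\ge2$, let $\mathcal P_m$ be the set of real polynomials of degree $m$ that are positive near $-\infty$ and have $m-1$ distinct real critical points $c_1<\dots<c_{m-1}$. The *$k$th branch* of such a polynomial is $[c_{k-1},c_k]$, where $c_0=-\infty$ and $c_m=\infty$. We write $T_m$ for the Chebyshev polynomial, so that $T_m(\cos\alpha)=\cos m\alpha$.

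**Theorem II.3 (Davis [11]).** *Every real sequence $v_1<v_2>v_3<\cdots$ of length $m-1$ is the sequence of critical values of some $Q\in\mathcal P_m$. This polynomial is unique up to an increasing affine change of variable.*

**Lemma II.4.** *Let $Q\in\mathcal P_m$ have critical values $v_j$, and let $b$ be the mean of its zeros. There is a smooth family $Q_t\in\mathcal P_m$, $0\le t\le1$, with $Q_0=Q$, with constant coefficients of $\lambda^m$ and $\lambda^{m-1}$, and with critical values*

$$v_j(t)=(1-t)v_j+2(-1)^jt.$$

*Moreover, $Q_1(\lambda)=2T_m((b-\lambda)/R)$ for some $R>0$.*

*Proof:* Fixing the two leading coefficients removes the affine freedom in Theorem II.3. The map from polynomials to critical values is then a bijection onto a convex set. Its differential is $\dot Q\mapsto(\dot Q(c_j))_j$, which is invertible on polynomials of degree at most $m-2$. The inverse map is therefore smooth. The form of $Q_1$ follows from uniqueness. ∎

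We shall follow points along such families. Suppose that $x(t)$ stays on a fixed branch and that $Q_t(x(t))$ is constant. Write $\dot Q_t=-V_tQ_t'$. The rational function $V_t$ has poles only at the critical points whose values move. We claim that

$$\dot x(t)=V_t(x(t)),\qquad0<t<1.\tag{6}$$

The critical values are affine in $t$. Hence either $x(t)$ is noncritical for all $0<t<1$, or $x(t)\equiv c_i(t)$ with $v_i(t)$ constant. In the first case, differentiate $Q_t(x(t))$. In the second, differentiate $Q_t'(x(t))=0$. The same argument applies to any smooth family with simple critical points and critical values affine in $t$.

## III. The least angular variation

**Theorem III.1.** *Let $m\ge2$ be an integer. Let $e_1,\dots,e_N$ be unit vectors in a real or complex Hilbert space, and let $w_n>0$ satisfy*

$$\sum_{n=1}^Nw_n=m,\qquad\sum_{n=1}^Nw_ne_ne_n^*\le I.\tag{7}$$

*Then, with $e_{N+1}=e_1$,*

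$$\sum_{n=1}^N\theta(e_n,e_{n+1})\ge\frac{m\pi}2.\tag{8}$$

*If $m\ge3$, equality holds if and only if the cycle of indices splits into $m$ arcs such that the vectors in each arc span one line and these $m$ lines are mutually orthogonal.*

For $m=2$ there are other cases of equality, such as $e_n=(\cos\frac{\pi n}N,\sin\frac{\pi n}N)$ with equal weights.

The proof has three steps. We first show that a shortest configuration is built from the lowest modes of a string. We then show that this string has no open spectral gap at a negative critical point. Finally we compare its discriminant with a Chebyshev polynomial of degree $m$.

### A. Shortest polygons

Call a system satisfying (7), with zero weights allowed, a *polygon*, and call the left side of (8) its *length*. Fix $N_0\ge m$. By compactness, there is a shortest polygon among those in $\mathbb C^{N_0}$ with at most $N_0$ vertices.

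Take any such minimizer. Delete its vertices of weight zero, and merge cyclically consecutive vertices that span the same line, adding their weights. These operations do not increase the length. We obtain a *reduced* minimizer with $N$ vertices, for which

$$w_n>0,\qquad\ell_n:=\theta(e_n,e_{n+1})\in(0,\pi/2].$$

By (7), each $w_n\le1$, so $N\ge m$. If $N=m$, then every $w_n=1$. In that case (7) forces the $e_n$ to be orthonormal, and the length is $m\pi/2$. Theorem III.1 therefore follows from the next statement.

**Proposition III.2.** *A reduced minimizer with $N>m$ has length $L\ge m\pi/2$. The inequality is strict if $m\ge3$.*

Fix such a minimizer for the rest of this section. Choose the phases of the $e_n$ and a real number $\phi$ so that the extension $e_{n+N}=e^{i\phi}e_n$ satisfies

$$\langle e_n,e_{n+1}\rangle=\cos\ell_n\qquad\text{for all }n\in\mathbb Z.$$

Let $H$ be the operator (2) with these $w_n$ and $\ell_n$, and with $\epsilon=1$. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues on $\mathcal H_\phi$.

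**Lemma III.3.** *We have*

$$\lambda_1+\dots+\lambda_m=0,\qquad\lambda_m\ge0,\qquad\lambda_{m+1}>0.\tag{9}$$

*Up to an isometry, $e_n=(\sqrt{s_k}\,u_n^k)_{k=1}^N$, where $\{u^k\}$ is an orthonormal basis of $\mathcal H_\phi$ with $Hu^k=\lambda_ku^k$, and where $0\le s_k\le1$. For every function $\psi$ on the spectrum,*

$$\sum_{k=1}^Ns_k\psi(\lambda_k)=\sum_{k=1}^m\psi(\lambda_k).\tag{10}$$

*Proof:* Let $\mathcal K$ be the convex set of operators $G'$ on $\mathcal H_\phi$ with $0\le G'\le I$ and $\operatorname{tr}G'=m$. By the spectral theorem, each $G'\in\mathcal K$ has the form

$$(G'z)_n=\sum_{l=1}^N\langle g_n,g_l\rangle w_lz_l,\qquad g_n\in\mathbb C^N,\quad g_{n+N}=e^{i\phi}g_n.$$

An operator of this form has the same nonzero eigenvalues as $\sum w_ng_ng_n^*$. In particular, the vectors $e_n$ define an element $G\in\mathcal K$.

If $G'\in\mathcal K$ is near $G$, then the vectors $g_n/\|g_n\|$ with weights $w_n\|g_n\|^2$ form a polygon. Its length is at most

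$$\Phi(G')=\sum_{n=1}^N\arccos\frac{\operatorname{Re}\langle g_n,g_{n+1}\rangle}{\|g_n\|\,\|g_{n+1}\|}.$$

Since $\Phi(G)=L$, the point $G$ is a local minimum of $\Phi$ on $\mathcal K$.

The numbers $\langle g_n,g_l\rangle$ depend linearly on $G'$, and $\Phi$ is smooth near $G$. Differentiating and comparing with (4), we find

$$d\Phi_G(X)=\tfrac12\operatorname{tr}(HX),\qquad\operatorname{tr}(HG)=0.$$

Thus $G$ minimizes $\operatorname{tr}(HG')$ on $\mathcal K$, and the minimum is zero.

This minimum equals $\lambda_1+\dots+\lambda_m$. Any minimizer is the identity on the eigenspaces below $\lambda_m$ and vanishes on those above $\lambda_m$. Hence $G$ and $H$ have a common orthonormal eigenbasis $\{u^k\}$, and the eigenvalues $s_k$ of $G$ satisfy (10). The vectors $(\sqrt{s_k}u_n^k)_k$ have the same inner products as the $e_n$.

Finally, $\lambda_m\ge0$ because the sum in (9) vanishes. If $\lambda_{m+1}=0$, then $0$ would have multiplicity at least $m+1\ge3$, which is impossible. ∎

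### B. The negative gaps are closed

**Lemma III.4.** *If $c<0$ is a critical point of $\Delta$, then $|\Delta(c)|=2$.*

*Proof:* Suppose that $|\Delta(c)|>2$. Then $c$ is not one of the $\lambda_k$. In the coordinates of Lemma III.3, put

$$\Lambda=\operatorname{diag}(\lambda_k),\qquad\Psi=\Lambda(\Lambda-c)^{-1},\qquad[x,z]=\operatorname{Re}\langle\Psi x,z\rangle.$$

The form $[\cdot,\cdot]$ is real bilinear and symmetric.

Let $\gamma$ interpolate the $e_n$ by solutions of $\gamma''+\gamma=0$. It consists of unit speed great circle arcs. Hence $v^\pm=\gamma'(t_n\pm)$ are unit vectors orthogonal to $e_n$. By (2), $v^+-v^-=-w_n\Lambda e_n$. Since $\Psi\Lambda=\Lambda+c\Psi$,

$$[v^+-v^-,z]=\operatorname{Re}\langle v^+-v^-,z\rangle-cw_n[e_n,z].$$

The first term on the right vanishes for $z=e_n$ and for $z=v^++v^-$. These two choices give

$$\begin{aligned}[e_n,v^+]&=[e_n,v^-]-cw_n[e_n,e_n],\\ [v^+,v^+]&=[v^-,v^-]-2cw_n[e_n,v^-]+c^2w_n^2[e_n,e_n].\end{aligned}\tag{11}$$

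Let $Y(t)$ be the $2\times2$ Gram matrix of $\gamma(t),\gamma'(t)$ for the form $[\cdot,\cdot]$. The equations (11) say that

$$Y(t_n+)=E_n(c)\,Y(t_n-)\,E_n(c)^T.$$

Between nodes, $Y$ is transformed in the same way by the rotation that propagates $(y,y')^T$. Consequently, with $\Xi$ as in Lemma II.2, the matrix $Z=\Xi^{-1}Y\Xi^{-T}$ is constant.

Now $Y(t+L)=Y(t)$, whereas $\Xi(t+L)=\Xi(t)\operatorname{diag}(\mu,\mu^{-1})$. So $Z_{11}=Z_{22}=0$, and $[e_n,e_n]=2Z_{12}\,y_n^+y_n^-$. Lemma II.2 and (10) give

$$0=\sum_{n=1}^Nw_n[e_n,e_n]=\sum_{k\le m}\frac{\lambda_k}{\lambda_k-c}=m+c\sum_{k\le m}\frac1{\lambda_k-c}.$$

Since $\Delta'(c)=0$, we also have $\sum_{k=1}^N(\lambda_k-c)^{-1}=0$. Therefore

$$m=c\sum_{k>m}\frac1{\lambda_k-c}.$$

By (9) the right side is negative, which is a contradiction. ∎

Let $k$ be the least index for which the critical point $c_k$ of $\Delta$ is nonnegative. Then $k\le m$, because $c_m\ge\lambda_m\ge0$. The matrix $M_n(0)$ is a rotation, so there is a unique $\kappa$ with

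$$\Delta(0)=2\cos\kappa,\qquad(k-1)\pi\le\kappa\le k\pi.\tag{12}$$

**Lemma III.5.** *We have $\kappa\le L$.*

*Proof:* For $0<\alpha<\pi$, let $\nu(\alpha)$ be the number of negative eigenvalues of $H$ on $\mathcal H_\alpha$. Each of the first $k-1$ branches of $\Delta$ contributes one. The $k$th branch contributes one for a set of $\alpha$ of measure $\kappa-(k-1)\pi$. Thus $\int_0^\pi\nu(\alpha)\,d\alpha=\kappa$.

The integral in (3) is diagonalized by the functions $e^{i(\alpha+2\pi l)t/L}$, $l\in\mathbb Z$. Restricting a form to a subspace cannot increase its negative index, so

$$\nu(\alpha)\le\#\{l\in\mathbb Z:|\alpha+2\pi l|<L\}.$$

The integral of the right side over $(0,\pi)$ is $L$. ∎

### C. Comparison with a Chebyshev polynomial

**Lemma III.6.** *Let $Q\in\mathcal P_m$ have critical values $v_j$, and suppose that its zeros have sum $0$. Let $x\ge0$ lie on the $k$th branch, with $Q(x)=2\cos\beta$ and $(k-1)\pi\le\beta\le k\pi$. Suppose that*

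$$(-1)^jv_j\le2\quad(j<k),\qquad(-1)^jv_j\ge2\quad(j\ge k).\tag{13}$$

*Then $\beta\ge m\pi/2$. If one of the inequalities (13) is strict, then $\beta>m\pi/2$.*

*Proof:* Let $Q_t$ be the family of Lemma II.4, with critical points $c_j(t)$. Both $Q_0$ and $Q_1$ take the value $2\cos\beta$ on their $k$th branch. Since the critical values are affine in $t$, every $Q_t$ does so, at a point $x(t)$ that depends continuously on $t$.

Since $\deg\dot Q_t\le m-2$, partial fractions and (6) give

$$\dot x=\sum_{j:\,\rho_j\ne0}\frac{\rho_j}{x-c_j(t)},\qquad\rho_j=-\frac{\dot v_j}{Q_t''(c_j(t))}.$$

The number $\rho_j$ has the sign of $2-(-1)^jv_j$. By (13), every term of the sum is positive. Hence $x(1)\ge x(0)\ge0$, and $x(1)>0$ if one of the inequalities (13) is strict. Since $x(1)=-R\cos(\beta/m)$ and $0\le\beta/m\le\pi$, the lemma follows. ∎

*Proof of Proposition III.2:* By Lemma III.5 it suffices to bound $\kappa$ from below. Put

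$$\tau=2\cos\phi,\qquad P=\Delta-\tau,\qquad h_j=2-(-1)^j\tau.$$

By Theorem II.1 and Lemma III.4, $|P(c_j)|\ge h_j$, with equality for $j<k$.

We now remove the zeros $\lambda_{m+1},\dots,\lambda_N$ from $P$. The polynomial $r(\lambda)=\prod_{l>m}(\lambda_l-\lambda)$ is positive and strictly decreasing on $(-\infty,\lambda_{m+1})$. For $a<\lambda_{m+1}$, define

$$P_a(\lambda)=\frac{r(a)}{r(\lambda)}P(\lambda),\qquad Q_a=P_a+\tau.$$

The zeros of $P_a$ are $\lambda_1,\dots,\lambda_m$, and none is triple. Hence $Q_a\in\mathcal P_m$. Its zeros have sum $0$ by (9), since $m\ge2$. Its critical points $\widetilde c_j\in[\lambda_j,\lambda_{j+1}]$, $1\le j<m$, do not depend on $a$, and they are smaller than $\lambda_{m+1}$. We have

$$(-1)^jQ_a(\widetilde c_j)-2=|P_a(\widetilde c_j)|-h_j.$$

If $\lambda_j=\lambda_{j+1}$, then $c_j=\widetilde c_j$. Otherwise $c_j<\widetilde c_j$, because $P_a'/P_a>P'/P$ on $(\lambda_j,\lambda_{j+1})$ and both functions decrease there.

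On $[\lambda_j,\lambda_{j+1}]$, the functions $|P|$ and $|P_a|$ attain their maxima only at $c_j$ and $\widetilde c_j$, respectively. The monotonicity of $r$ therefore gives

$$|P_a(\widetilde c_j)|\le|P(\widetilde c_j)|\le|P(c_j)|=h_j\qquad\text{if }j<k\text{ and }\widetilde c_j\le a,\tag{14}$$

$$|P_a(\widetilde c_j)|\ge|P_a(c_j)|\ge|P(c_j)|\ge h_j\qquad\text{if }c_j\ge a.\tag{15}$$

If $h_j>0$, then $\lambda_j<\lambda_{j+1}$, so $c_j\ne\widetilde c_j$ and each chain contains a strict inequality.

*Case 1: $k=1$, or $\widetilde c_{k-1}\le0$.* Take $a=0$. The point $x=0$ lies on the $k$th branch of $Q_a$, and $Q_a(0)=\Delta(0)=2\cos\kappa$. The conditions (13) follow from (14) and (15). Lemma III.6 gives $\kappa\ge m\pi/2$. If $m\ge3$, then one of these conditions is strict, since $h_1+h_2=4$. In that case $\kappa>m\pi/2$.

*Case 2: $k\ge2$ and $\widetilde c_{k-1}>0$.* Consider $|P_a(\widetilde c_{k-1})|$ as a function of $a$. It is at least $h_{k-1}$ at $a=c_{k-1}$, by (15). It is at most $h_{k-1}$ at $a=\widetilde c_{k-1}$, by (14). Choose an intermediate $a$ at which it equals $h_{k-1}$.

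Since $\lambda_{k-1}\le a\le\lambda_k$, (14) applies to $j<k-1$ and (15) applies to $j\ge k$. Thus (13) holds for $Q_a$. Lemma III.6, with $x=\widetilde c_{k-1}$ and $\beta=(k-1)\pi$, gives $(k-1)\pi\ge m\pi/2$.

Finally, $c_{k-1}<0$ and $\Delta(c_{k-1})=2(-1)^{k-1}$. Since $\Delta$ is strictly monotone on its $k$th branch, (12) gives $\kappa>(k-1)\pi\ge m\pi/2$. ∎

This completes the proof of Theorem III.1.

## IV. Tight frames of least variation

We say that an ordered frame *repeats* a list of vectors if it consists of consecutive constant blocks of equal size, one for each vector in the list.

**Theorem IV.1.** *Let $F=\{e_n\}_{n=1}^N$ be a normalized tight frame for $\mathbb R^d$ or $\mathbb C^d$, $d\ge2$, and let $p$ be any permutation.*

*(a) We have $\sigma(F,p)\ge\sqrt2(d-1)$. Equality holds if and only if $F$, in the order $p$, repeats an orthonormal basis.*

*(b) If $F$ has zero sum, then $\sigma(F,p)\ge\sqrt{2d(d+1)}$. Equality holds if and only if $F$, in the order $p$, repeats a regular simplex, that is, $d+1$ unit vectors with mutual inner products $-1/d$.*

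*In particular, the bounds are attained exactly when $d\mid N$ and $(d+1)\mid N$, respectively.*

*Proof:* We may assume that $p$ is the identity.

(a) Apply Theorem III.1 with $m=d$ and $w_n=d/N$. The closing angle is at most $\pi/2$, so the angles $\theta_n=\theta(e_n,e_{n+1})$, $1\le n<N$, add up to at least $(d-1)\pi/2$. By concavity,

$$\|e_n-e_{n+1}\|\ge2\sin\frac{\theta_n}2\ge\frac{2\sqrt2}\pi\theta_n.$$

Summing proves the inequality.

If equality holds, then exactly $d-1$ steps have $\theta_n=\pi/2$, and $e_n=e_{n+1}$ at all other steps. There are thus $d$ constant blocks. By (7), each has total weight $1$, and their vectors are orthonormal. The converse is immediate.

(b) The vectors

$$\widetilde e_n=\frac1{\sqrt{d+1}}\big(\sqrt d\,e_n,\,1\big)$$

form a normalized tight frame in dimension $d+1$, with variation $\sqrt{d/(d+1)}\,\sigma(F,p)$. Two of them are orthogonal exactly when the original inner product is $-1/d$. Apply (a). ∎

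For a continuous path, the angular inequality gives the larger constant $\pi/2$ in place of $\sqrt2$.

**Corollary IV.2.** *Let $\gamma:[0,1]\to\mathbb C^d$, $d\ge2$, be a continuous path of unit vectors. Suppose that $\int\gamma\gamma^*\,d\mu=I/d$ for some Borel probability measure $\mu$. Then the Fubini–Study length of $\gamma$, and hence its Euclidean length, is at least $(d-1)\pi/2$. It is at least $d\pi/2$ if $\gamma(0)$ and $\gamma(1)$ span the same line. Both constants are sharp.*

*Proof:* By Carathéodory's theorem, $I/d$ is a finite convex combination of matrices $\gamma(t)\gamma(t)^*$. Apply Theorem III.1 to the corresponding inscribed polygon. For an open path, discard the closing angle.

For sharpness, join the vectors of an orthonormal basis by quarter circles, and put mass $1/d$ at each basis vector. ∎

The complex projective line is a sphere of radius $1/2$, so the case $d=2$ is the fact from [7] quoted in Section I-B.

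Theorem III.1 also applies to systems that are far from tight.

**Corollary IV.3.** *Let $(X_1,\dots,X_N)$ be a centered real Gaussian vector with positive variances and covariance matrix $C$. Suppose that $\operatorname{tr}C\ge m\|C\|_{op}$ for an integer $m\ge2$. Then the expected number of sign changes in $X_1,\dots,X_N$ is at least $(m-1)/2$.*

*Proof:* Write $X_n=\sqrt{C_{nn}}\langle g,e_n\rangle$, where $g$ is a standard Gaussian vector and $\|e_n\|=1$. The weights $w_n=mC_{nn}/\operatorname{tr}C$ satisfy (7). Moreover,

$$\mathbb P(X_nX_{n+1}<0)=\frac1\pi\arccos\langle e_n,e_{n+1}\rangle\ge\frac1\pi\theta(e_n,e_{n+1}).$$

Sum over $n<N$ and use (8). ∎

Equality holds for $m$ independent standard Gaussian variables.

## V. Dual frames of least variation

For vectors $f_1,\dots,f_N$, define the *cyclic variation*

$$\sigma_c(f)=\sum_{n=1}^N\|f_n-f_{n+1}\|,\qquad f_{N+1}=f_1.$$

Put

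$$C_d=2(d+1)\cot\frac\pi{2(d+1)}=\frac4\pi d^2+O(d).$$

**Theorem V.1.** *Let $\{e_n\}_{n=1}^N$ be a frame for $\mathbb R^d$ with $\|e_n\|\le1$, and let $\{f_n\}_{n=1}^N$ be any dual.*

*(a) If $\sum e_n=0$, then $\sigma_c(f)\ge C_d/N$. If $d+1$ divides $N$, equality is attained by a normalized zero sum frame and its canonical dual.*

*(b) If $d\ge2$, then $\sigma_c(f)\ge C_{d-1}/N$, with no zero sum assumption.*

The proof rests on a sharp bound for the sum of the lowest frequencies of a closed string.

**Proposition V.2.** *Consider the operator (2) with $\epsilon=0$, and put $W=\sum_{n=1}^Nw_n$. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ be its eigenvalues on $\mathcal H_0$. For $1\le d<N$,*

$$\sqrt{LW}\,\sum_{k=1}^d\sqrt{\lambda_k}\ge C_d.$$

*Proof:* By scaling, assume that $L=W=1$. Since $M_n(0)_{12}=L$, (5) gives $\Delta'(0)=-1$. Hence

$$2-\Delta(\lambda)=P(\lambda)\prod_{k>d}\Big(1-\frac\lambda{\lambda_k}\Big),\qquad P(\lambda)=\lambda\prod_{k=1}^d\Big(1-\frac\lambda{\lambda_k}\Big).$$

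The product over $k>d$ takes values in $[0,1]$ on $[0,\lambda_d]$. By Theorem II.1, the local maxima of $P$ are therefore at least $4$, and its local minima are at most $0$. Also $2-P\in\mathcal P_m$, where $m=d+1$.

Apply Lemma II.4 to $Q=2-P$. Let $z_t$ be the solution of $Q_t=2$ on the first branch, and put

$$P_t(\lambda)=2-Q_t\big(z_t+\lambda/|Q_t'(z_t)|\big).$$

Then $P_0=P$, $P_t(0)=0$, and $P_t'(0)=1$. The maxima of $P_t$ decrease affinely to $4$, and its minima increase affinely to $0$. Its zeros thus remain real. We denote them by $0=\lambda_0<\lambda_1(t)\le\dots\le\lambda_d(t)$, and its critical points by $c_j(t)>0$.

The polynomial $\dot P_t$ has degree at most $m$ and is divisible by $\lambda^2$. Partial fractions give

$$\frac{\dot P_t(\lambda)}{P_t'(\lambda)}=\lambda^2\sum_j\frac{\eta_j}{\lambda-c_j},\qquad\eta_j=\frac{\dot P_t(c_j)}{c_j^2P_t''(c_j)}\ge0.$$

Keep only the indices with $\eta_j>0$. For these, $P_t(c_j)\ne0$ when $0<t<1$, and so $\sum_{k=0}^d(\lambda_k-c_j)^{-1}=0$. By (6),

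$$\frac{d}{dt}\sum_{k=1}^d\sqrt{\lambda_k}=-\frac12\sum_j\eta_j\sum_{k=0}^d\frac{\lambda_k^{3/2}}{\lambda_k-c_j}=-\frac12\sum_j\eta_j\sum_{k=0}^d\frac{\lambda_k^{3/2}-c_j^{3/2}}{\lambda_k-c_j}\le0.$$

At the end of the deformation,

$$P_1(\lambda)=2-2T_m\Big(1-\frac\lambda{2m^2}\Big).$$

Its zeros are $4m^2\sin^2(\pi k/m)$, $0\le k<m$. Their square roots add up to $2m\cot\frac\pi{2m}=C_d$. ∎

*Proof of Theorem V.1:* (a) Take $w_n=1$ and any $\ell_n>\|f_{n+1}-f_n\|$, with $\epsilon=0$. Let $\{u^k\}_{k=0}^{N-1}$ be a real orthonormal eigenbasis of $H$ on $\mathcal H_0$, with $u^0$ constant. Expand

$$f_n=\sum_ku_n^ka_k,\qquad e_n=\sum_ku_n^kb_k,\qquad a_k,b_k\in\mathbb R^d.$$

The zero sum condition gives $b_0=0$. Duality gives $\sum_{k\ge1}a_kb_k^T=I$, and in particular $N>d$.

Let $A$ and $B$ be the $d\times(N-1)$ matrices with columns $\sqrt{\lambda_k}\,a_k$ and $b_k$, $k\ge1$. Let $\Omega=\operatorname{diag}(\sqrt{\lambda_k})_{k\ge1}$. Then $A\Omega^{-1}B^T=I$, and the Hilbert–Schmidt norms satisfy

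$$\|A\|_{HS}^2=\sum_n\frac{\|f_{n+1}-f_n\|^2}{\ell_n}\le L,\qquad\|B\|_{HS}^2=\sum_n\|e_n\|^2\le N.$$

Write $A=A_1U_1^T$ and $B=B_1U_2^T$, where $A_1,B_1$ are $d\times d$ and $U_1,U_2$ have orthonormal columns. The matrix $D=U_1^T\Omega^{-1}U_2$ satisfies $D^{-1}=B_1^TA_1$. Its $k$th largest singular value is at most $\lambda_k^{-1/2}$. Writing $\|\cdot\|_1$ for the trace norm, we obtain

$$\sum_{k=1}^d\sqrt{\lambda_k}\le\|D^{-1}\|_1\le\|A\|_{HS}\|B\|_{HS}\le\sqrt{LN}.$$

Proposition V.2, with $W=N$, now gives $LN\ge C_d$. Let $L$ decrease to $\sigma_c(f)$. Equality is shown in Example V.3 below.

(b) Project both sequences onto a hyperplane orthogonal to $\sum e_n$. The result is a dual pair in dimension $d-1$ to which (a) applies. Projection does not increase the variation. ∎

**Example V.3 (Weighted harmonic frames).** Suppose that $m=d+1$ divides $N$. Put

$$\zeta=e^{2\pi i/m},\qquad s_k=2\sin\frac{\pi k}m,\qquad s=\sum_{k=1}^ds_k=2\cot\frac\pi{2m}.$$

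Identify $\mathbb R^d$ with $\{z\in\mathbb C^d:z_{m-k}=\overline{z_k}\}$. Let $F$ repeat the vectors

$$s^{-1/2}\big(\sqrt{s_k}\,\zeta^{jk}\big)_{k=1}^d,\qquad j=1,\dots,m.$$

This frame is normalized and has zero sum. Its frame operator is $\operatorname{diag}(Ns_k/s)$, so it is not tight when $d\ge3$. Its canonical dual repeats the vectors

$$\frac{\sqrt s}N\big(s_k^{-1/2}\zeta^{jk}\big)_{k=1}^d,\qquad j=1,\dots,m.$$

Since $|1-\zeta^k|=s_k$, each of the $m$ jumps of the dual has norm $s/N$. Hence $\sigma_c(f)=ms/N=C_d/N$.

## VI. Comparison of ΣΔ estimates

The first order scheme produces quantized values $q_n$ with $\langle x,e_n\rangle-q_n=u_n-u_{n-1}$. If $|u_0|\le\delta/2$ and there is no overload, then all $|u_n|\le\delta/2$ [1]. For the reconstruction $\widetilde x=\sum q_nf_n$, summation by parts gives

$$\|x-\widetilde x\|\le\frac\delta2V(f),\qquad V(f)=\|f_1\|+\sum_{n=1}^{N-1}\|f_n-f_{n+1}\|+\|f_N\|.\tag{16}$$

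For a normalized tight frame and its canonical dual $f_n=\frac dNe_n$, this is (1).

**Theorem VI.1.** *Consider normalized frames of $N$ vectors for $\mathbb R^d$, $d\ge2$.*

*(a) If $d\mid N$, the minimum of $NV(f)$ over tight frames with their canonical duals is $d\big(\sqrt2(d-1)+2\big)$.*

*(b) If $(d+1)\mid N$, the minimum of $NV(f)$ over zero sum frames and all their duals is $C_d$.*

*(c) If $(d+1)\mid N$, the infimum of $NV(f)$ over all frames and all their duals lies between $C_{d-1}$ and $C_d$.*

*Proof:* Part (a) is Theorem IV.1(a). The lower bounds in (b) and (c) follow from Theorem V.1, since $V(f)\ge\sigma_c(f)$.

For the upper bounds, take the frame of Example V.3 and replace $f_n$ by $f_n-f_N$. This is again a dual, because the frame has zero sum. For this dual, $V=\sigma_c=C_d/N$. ∎

For even $d$, the variation of the harmonic frames of [1] tends, as $N\to\infty$, to the length of their frame path. This length is

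$$2\pi\Big(\frac2d\sum_{k=1}^{d/2}k^2\Big)^{1/2}=\pi\sqrt{\frac{(d+1)(d+2)}3}.$$

For large $d$, the constants in (16) therefore compare as follows.

| Frames and duals | Leading term of $NV(f)$ |
|---|---|
| Harmonic, canonical dual, $N\to\infty$ | $(\pi/\sqrt3)\,d^2\approx1.814\,d^2$ |
| Best tight frame, canonical dual, $N$ a multiple of $d$ | $\sqrt2\,d^2\approx1.414\,d^2$ |
| Best frame and dual, $N$ a multiple of $d+1$ | $(4/\pi)\,d^2\approx1.273\,d^2$ |

The estimate (16) ignores cancellation between the jumps of the dual, and the actual error can be smaller. For a repeated orthonormal basis, for example, summing $u_n-u_{n-1}$ over each block gives $\|x-\widetilde x\|\le\delta d^{3/2}/N$. Theorem V.1 shows that no choice of normalized frame, order, and dual yields this order in $d$ through (16).

## VII. Conclusion

In dimension $d\ge2$, every closed tour of a normalized tight frame has angular length at least $d\pi/2$. As a result, repeated orthonormal bases have the least frame variation among such frames, and repeated simplices have the least among those with zero sum. When arbitrary normalized frames and duals are allowed, the leading constant in the variation estimate falls from $\sqrt2$ to $4/\pi$ and no further.

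We have not determined the exact minima when the divisibility conditions fail, or the exact value in Theorem VI.1(c). The corresponding questions for the higher order variations used with higher order ΣΔ schemes are not addressed here.

## References

[1] J. J. Benedetto, A. M. Powell, and Ö. Yılmaz, "Sigma-Delta (ΣΔ) quantization and finite frames," *IEEE Trans. Inform. Theory*, vol. 52, no. 5, pp. 1990–2005, 2006.

[2] Y. Wang, "Sigma-delta quantization errors and the traveling salesman problem," *Adv. Comput. Math.*, vol. 28, pp. 101–118, 2008.

[3] W. Czaja and S. Na, "Frame quantization of neural networks," arXiv:2404.08131, 2024.

[4] B. G. Bodmann and V. I. Paulsen, "Frame paths and error bounds for sigma-delta quantization," *Appl. Comput. Harmon. Anal.*, vol. 22, pp. 176–197, 2007.

[5] M. Lammers, A. M. Powell, and Ö. Yılmaz, "Alternative dual frames for digital-to-analog conversion in sigma-delta quantization," *Adv. Comput. Math.*, vol. 32, pp. 73–102, 2010.

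[6] J. Blum, M. Lammers, A. M. Powell, and Ö. Yılmaz, "Sobolev duals in frame theory and sigma-delta quantization," *J. Fourier Anal. Appl.*, vol. 16, pp. 365–381, 2010.

[7] W. Fenchel, "Über Krümmung und Windung geschlossener Raumkurven," *Math. Ann.*, vol. 101, pp. 238–252, 1929.

[8] M. G. Krein, "On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability," *Amer. Math. Soc. Transl. (2)*, vol. 1, pp. 163–187, 1955.

[9] K. Naderi and N. Nicolussi, "Optimal eigenvalues on a metric graph with densities," arXiv:2512.20508, 2025.

[10] M. G. Krein, "On inverse problems for a nonhomogeneous string," *Dokl. Akad. Nauk SSSR*, vol. 82, pp. 669–672, 1952.

[11] C. Davis, "Extrema of a polynomial," *Amer. Math. Monthly*, vol. 64, pp. 679–680, 1957.

[12] V. A. Marchenko and I. V. Ostrovskii, "A characterization of the spectrum of Hill's operator," *Math. USSR-Sb.*, vol. 26, pp. 493–554, 1975.

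[13] E. H. Lieb, "Variational principle for many-fermion systems," *Phys. Rev. Lett.*, vol. 46, pp. 457–459, 1981.

[14] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*. Providence, RI: Amer. Math. Soc., 2000.
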